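# Gaussian Smoothing Is Nearly Optimal among Black-Box Smoothers in Every Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how smooth an approximation of a Lipschitz function can be made by an algorithm with oracle access to it, for an arbitrary norm on $\mathbb R^d$. The answer is a geometric parameter $\Gamma$ of the norm, which ranges between order $\sqrt d$ and order $d$. Convolution with a suitable Gaussian gives error $\epsilon$ and a $(\Gamma/\epsilon)$-Lipschitz gradient, using one query per gradient estimate. We prove that no algorithm with polynomially many queries and polynomial variance does substantially better. The algorithm may be nonlinear and adaptive, and may query derivatives of all orders anywhere. The same holds for every order of smoothness. The previous black-box lower bound was Euclidean and of order $\sqrt d$. For the nuclear norm on square matrices, the $\ell_{4/3}$ norm and balanced group norms, we show that the correct order is $d^{3/4}$, although approximations with constant $O(\sqrt d)$ exist.

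## 1 Introduction

This paper studies the cost of replacing a nonsmooth objective by a smooth one. This is a standard first step in machine learning when the loss is Lipschitz but neither differentiable nor convex. The relevant norm is often not Euclidean, as in sparse models, matrix models and layered networks.

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space, and let $f$ be $1$-Lipschitz on $X$. We seek a function $\tilde f$ such that, for all $x,y$,

$$
|\tilde f(x)-f(x)|\le\epsilon,\qquad \|\nabla\tilde f(x)-\nabla\tilde f(y)\|_*\le\beta\|x-y\|, \tag{1}
$$

and whose gradient can be estimated from few queries to $f$. The product $\epsilon\beta$ is invariant under rescaling, and $\beta$ enters the iteration bounds of gradient methods applied to $\tilde f$. We ask how small $\epsilon\beta$ can be. A lower bound is difficult because the map $f\mapsto\tilde f$ may be nonlinear, the queries may be adaptive, and the norm may have no symmetries.

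The usual construction is convolution. In (Duchi et al., 2012), Gaussian and uniform perturbations are analyzed for several norms, and the resulting estimates are shown to be tight for those schemes. Gaussian smoothing is developed for derivative-free optimization in (Nesterov and Spokoiny, 2017). Repeated convolution gives higher-order smoothness in (Agarwal and Hazan, 2018). All of these bounds grow polynomially with the dimension.

Nonlinear constructions can be much smoother. For convex functions, infimal convolution is available in many geometries (Guzmán and Nemirovski, 2015). In (Lasry and Lions, 1986), a double envelope gives $\epsilon\beta=O(1)$ for every Euclidean Lipschitz function, but evaluating it requires global optimization. This raises the question of whether any efficient method improves on convolution.

In (Kornowski and Shamir, 2022), this question is formalized in an oracle model and answered for the Euclidean norm. Their smoothers query near the input point and treat constant functions in a translation-invariant way. For these, a factor $\sqrt d$ is necessary up to logarithms. Their hard function is a staircase along a random linear functional, so that all queries fall in one flat slab. Slabs cannot give more in any other norm: by John's theorem, some fixed $d(d+1)/2$ points of the unit ball are not all contained in any central slab of half-width less than $d^{-1/2}$. Yet Gaussian smoothing costs as much as $d$ in some norms.

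Optimal noise in general geometries has also been studied for other purposes. Examples are certified robustness (Yang et al., 2020), private mean estimation (Nikolov and Tang, 2023) and random partitions (Naor, 2021). These works constrain the distribution of an output to change little between nearby inputs. A smoother in the sense of (1) need not be built from such a distribution, so their lower bounds do not apply.

To our knowledge, the optimal value of $\epsilon\beta$ for general norms has remained open, including for $\ell_p$ with $1<p<2$ and for the nuclear norm. We determine it up to logarithmic factors. We keep the staircase idea of Kornowski and Shamir, and replace the slab by a nonlinear set defined through a Gaussian denoising problem.

### 1.1 Notations and Assumptions

We write $B$ for the closed unit ball of $X$, $\|\cdot\|_*$ for the dual norm, and $|\cdot|$ for the Euclidean norm. The vector $G$ is standard Gaussian in $\mathbb R^d$. The letters $c,C,c_0,C_0,C_1$ denote positive universal constants. Norms of multilinear forms are taken with respect to $\|\cdot\|$. Define

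$$
\Gamma(X)=\min\big\{\mathbb E\|AG\| : A\text{ invertible},\ |A^{-1}u|\le\|u\|\ \text{ for all }u\big\}. \tag{2}
$$

A closely related quantity for $\ell_p$ error appears in (Nikolov and Tang, 2023). Let $K(X)$ be the norm of the projection $\phi\mapsto\sum_jG_j\,\mathbb E[G_j\phi(G)]$ on square-integrable functions of $G$ with values in $X^*$. Neither parameter depends on the choice of coordinates.

A query at $y$ returns the germ of $f$ at $y$. Thus two functions give the same answer when they agree on a neighborhood of $y$, and the answer determines the value and all existing derivatives at $y$. Our model follows (Kornowski and Shamir, 2022), without the restrictions on query location and translation invariance.

**Assumption 1.1 (Smoother).** Let $r\ge1$ be an integer and let $T,M\ge1$. A smoother of order $r$ with parameters $(\epsilon,\beta,T,M)$ is a randomized algorithm with the following property. For every $1$-Lipschitz $f:X\to\mathbb R$ there is an $r$ times differentiable $\tilde f$ such that:

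(i) $|\tilde f-f|\le\epsilon$ everywhere, and $D^r\tilde f$ is $\beta$-Lipschitz.

(ii) On every input $x$, the algorithm makes at most $T$ adaptive queries in expectation, and returns $g$ with $\mathbb Eg=\nabla\tilde f(x)$ and $\mathbb E\|g\|_*^2\le M^2$.

For fixed $f$ and $x$, the run is assumed to be measurable in the random seed. We write

$$
\Lambda_r=\Lambda_r(X;T,M)=\inf\ \epsilon\,\beta^{1/r},\qquad L=r+\log(TM),
$$

where the infimum is over all such smoothers.

We use the following classical facts.

* **(F1)** (John, 1948). There are coordinates in which $|u|\le\|u\|\le\sqrt d\,|u|$, and a probability measure on at most $d(d+1)/2$ points with $|v|=\|v\|=1$ whose second moment matrix is $I/d$. In particular $\Gamma(X)\le d$. Directly from (2), $\Gamma(X)\ge\mathbb E|G|\ge\sqrt{d/2}$.
* **(F2)** (Pisier, 1989, Chapter 2). $K(X)\le C\log(2d)$.
* **(F3)** (Gaussian concentration; Boucheron et al., 2013). If $F$ is $\ell$-Lipschitz in the Euclidean norm, then $\|F(G)\|_{L_q}\le\|F(G)\|_{L_2}+C\ell\sqrt q$ for $q\ge2$. For $h$ such functions, $\mathbb E\max_bF_b(G)\le\max_b\mathbb EF_b(G)+\ell\sqrt{2\log h}$.
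* **(F4)** (Bretagnolle and Huber, 1979). For probability measures $P,P'$ and any event $E$, we have $P(E^c)+P'(E)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$.
* **(F5)** (McShane, 1934). A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space.

### 1.2 Our contributions

1. We prove that, for every norm and every order $r$,
$$
\frac{c\,\Gamma(X)}{L^2\log(2d)}\le\Lambda_r(X;T,M)\le\sqrt r\,\Gamma(X).
$$
The upper bound uses one gradient query. For polynomial $T$ and $M$ and fixed $r$, the two sides agree up to logarithmic factors.

2. We obtain explicit rates for $\ell_p$, Schatten and group norms. For Schatten norms the only loss is the factor $L^2$. In several of these spaces, our lower bound is polynomially larger than both $\sqrt d$ and the constant attainable without a limit on queries.

3. We construct, in every normed space, a random subset of the unit ball that contains any fixed point with high probability but has thickness about $1/\Gamma(X)$ in a hidden direction. This set takes the place of the Euclidean slab.

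Section 2 gives the algorithm and the main statements. Section 3 presents applications and a comparison with earlier bounds, and Section 4 concludes. Complete proofs are in the supplemental material that follows the references.

## 2 Main Results

We first describe the smoother that attains the rate, and then state the lower bound and its ingredients.

### 2.1 Description of the Algorithm

Let $A$ attain the minimum in (2). The constraint in (2) says that a unit shift in $X$ moves the Gaussian $AG$ by at most one standard deviation. The objective is the approximation error that this Gaussian can cause. Set

$$
\tilde f(x)=\mathbb Ef(x+sAG),\qquad s=\epsilon/\Gamma(X).
$$

> **Algorithm 1: Gaussian smoothing adapted to the norm**
>
> Input: a point $x$, an accuracy $\epsilon$, and a minimizer $A$ of (2).
>
> 1. Draw $G\sim N(0,I_d)$.
> 2. Query $f$ at $y=x+(\epsilon/\Gamma(X))AG$.
> 3. Return $g=\nabla f(y)$, which exists almost surely.

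The matrix $A$ depends only on the norm. The following guarantee is the standard analysis of Gaussian convolution.

**Lemma 2.1.** For every $r\ge1$, Algorithm 1 is a smoother of order $r$ with $T=M=1$ and $\beta=\sqrt{r!}\,(\Gamma(X)/\epsilon)^r$.

### 2.2 Smoothness Rates

The lower bound uses a distribution on the points where the unit ball touches an enclosing ellipsoid.

**Assumption 2.2.** The coordinates satisfy $|u|\le\|u\|$ for all $u$. The probability measure $\nu$ is symmetric and finitely supported on $\{v:|v|=\|v\|=1\}$, and $S=\mathbb E_\nu[vv^\top]$ is positive definite.

Under this assumption we write

$$
w=\mathbb E\|SG\|_*,\qquad |u|_S^2=u^\top Su=\mathbb E_\nu\langle v,u\rangle^2 .
$$

The first lemma relates $w$ to $\Gamma(X)$. It combines John's variational argument with the use of the Gaussian projection from (Figiel and Tomczak-Jaegermann, 1979).

**Lemma 2.3.** Every $X$ admits coordinates and a measure $\nu$ that satisfy Assumption 2.2 with $w\le K(X)/\Gamma(X)$.

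Now consider estimating $z\in B$ from the observation $z+\sigma G$. Let $\Pi(y)$ be the point of $B$ nearest to $y$ in the norm $|\cdot|_S$. Given vectors $v_1,\dots,v_k$, define the set of observations on which this estimate is accurate in most of their directions:

$$
E_\sigma(z)=\Big\{y:\ |\langle v_i,\Pi(y)-z\rangle|>\tfrac{\sigma}{16}\ \text{ for fewer than }\tfrac k8\text{ indices }i\Big\}. \tag{3}
$$

**Lemma 2.4 (Denoising).** Suppose Assumption 2.2 holds. Let $k$ be a positive multiple of $8$ with $k^2w\le1/400$. Draw $v_1,\dots,v_k$ from $\nu$, independently of each other and of $G$. Then, for all $z\in B$ and $\sigma\in[w,1]$,

$$
\mathbb P\big(z+\sigma G\notin E_\sigma(z)\big)\le\big(C_1(w/\sigma)^{1/6}\big)^{k/8}.
$$

So when $\sigma$ is a large multiple of $w$, the estimation error along most $v_i$ is well below the noise level. Suppose two points both have this property and are close enough that their noisy observations overlap. Then one observation gives an accurate estimate of both, so the points nearly agree along most $v_i$. In particular, their difference cannot be close to $\sigma(v_1+\dots+v_k)$. Applying this at geometrically spaced noise levels gives the central lemma.

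**Lemma 2.5 (Hidden direction).** Under the hypotheses of Lemma 2.4, let $\delta=C_0kw$. There is a random pair $(v,H)$, taking finitely many values, with $\|v\|\le1$, $\mathbb Ev=0$ and $H\subseteq B$, such that:

(a) For every fixed $z\in B$, we have $\mathbb P(z\notin H)\le e^{-k}$.

(b) For every outcome, all $z,z'\in H$ and all $t$ with $\delta\le|t|\le1$,

$$
\|z+tv-z'\|\ge\frac{|t|}{4\sqrt k}.
$$

Part (b) lets us build a Lipschitz function that rises along $v$ in steps of length $\delta$. Part (a) ensures that the queries made from any one step are unlikely to reveal $v$. The derivative of $\tilde f$ along $v$ must then be nearly zero, on average, at every step, even though $\tilde f$ rises. This forces rapid oscillation.

**Theorem 2.6 (Lower bound).** Suppose Assumption 2.2 holds. Then $\Lambda_r(X;T,M)\ge c/(wL^2)$ for all $r,T,M\ge1$.

Combining Theorem 2.6 with Lemmas 2.1 and 2.3 and with (F2) gives our main result.

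**Theorem 2.7 (Optimal rate).** For every $d$-dimensional normed space $X$ and all $r,T,M\ge1$,

$$
\frac{c\,\Gamma(X)}{K(X)\,L^2}\ \le\ \Lambda_r(X;T,M)\ \le\ \sqrt r\,\Gamma(X),\qquad\text{where }K(X)\le C\log(2d).
$$

For example, improving the gradient Lipschitz constant in Lemma 2.1 by a factor $R$ requires $\log(TM)\ge c\sqrt{R/\log(2d)}-1$.

### 2.3 Remarks

For specific norms one can choose $\nu$ directly and avoid the factor $K(X)$.

**Corollary 2.8.** Every $d$-dimensional normed space satisfies $\Lambda_r\ge c\sqrt d/L^2$.

**Corollary 2.9.** Let $1\le p\le2$ and $1/p+1/q=1$. For $X=\ell_p^d$,

$$
\frac{c\,d^{1/p}}{L^2\sqrt{\min\{q,\log 2d\}}}\le\Lambda_r\le\sqrt r\,d^{1/p}.
$$

**Corollary 2.10.** Let $1\le p\le\infty$. For the Schatten $p$-norm on $n_1\times n_2$ matrices with $n_1\le n_2$,

$$
\frac{c}{L^2}\,n_1^{\max\{1/p,\,1/2\}}\sqrt{n_2}\ \le\ \Lambda_r\ \le\ 2\sqrt r\,n_1^{\max\{1/p,\,1/2\}}\sqrt{n_2}.
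$$

**Corollary 2.11.** Let $\|x\|=\sum_{b=1}^h|x_b|$, where the blocks $x_b$ are disjoint and have sizes $d_b\ge d_{\min}$. Then

$$
\frac{c\sum_b\sqrt{d_b}}{L^2\big(1+\sqrt{(\log h)/d_{\min}}\big)}\le\Lambda_r\le\sqrt r\sum_b\sqrt{d_b}.
$$

The upper bound in Theorem 2.7 can also be attained with two function values. The estimator $s^{-1}(f(x+sAG)-f(x))A^{-\top}G$ is unbiased for the same gradient. Its dual norm is at most $\|AG\|\,|G|$, so $M\le Cd^{3/2}$. Access to derivatives therefore changes the optimal smoothness by at most logarithmic factors.

Our hard functions are nonconvex. This is unavoidable for a general theorem, since the Moreau envelope of a convex function already gives $\epsilon\beta=O(1)$ in the Euclidean norm and is computable by convex optimization.

## 3 Applications and Comparisons

We illustrate the results on two learning geometries and then compare them with earlier bounds.

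### 3.1 Two applications

The first application is learning a matrix $W\in\mathbb R^{n\times n}$ in the nuclear norm. For instance, an average of $1$-Lipschitz losses of measurements $\langle X_i,W\rangle$ with $\|X_i\|_{\rm op}\le1$ is $1$-Lipschitz in this norm. The losses may be nonconvex, like the ramp loss.

Every function that is $1$-Lipschitz in the nuclear norm has an $\epsilon$-approximation with $\beta=O(n/\epsilon)$, as explained below. Isotropic Gaussian noise guarantees only $\beta=O(n^{3/2}/\epsilon)$. Corollary 2.10 shows that a general-purpose smoother cannot close this gap efficiently: reaching $O(n/\epsilon)$ requires $TM\ge\exp(\Omega(n^{1/4}))$.

The second application is a network with $h$ weight matrices and the layerwise norm $\|W\|=\max_b\|W_b\|_{\rm op}$. Let layer $b$ have smaller dimension $m_b$ and larger dimension $n_b$, so that $d=\sum_bm_bn_b$. Let $A$ multiply layer $b$ by $\sqrt{d/n_b}$. Then

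$$
|A^{-1}W|^2=\frac1d\sum_bn_b\|W_b\|_F^2\le\|W\|^2 .
$$

By (F3) and the bound $\mathbb E\|G_b\|_{\rm op}\le2\sqrt{n_b}$,

$$
\mathbb E\|AG\|\le\sqrt d\,\Big(2+\sqrt{2\log h/\min_bn_b}\Big).
$$

When every $n_b$ is at least $\log h$, noise of variance proportional to $1/n_b$ in layer $b$ therefore gives $\epsilon\beta=O(\sqrt d)$. By Corollary 2.8, no smoother for this norm improves on that rule by more than a factor $O(L^2)$.

### 3.2 Comparison with related bounds

Suppose $|u|\le\|u\|\le D|u|$. Then $f$ is $D$-Lipschitz in the Euclidean norm, and the envelope of (Lasry and Lions, 1986) satisfies (1) with $\epsilon\beta=O(D^2)$. Hence no argument that ignores query cost can prove a lower bound above order $D^2$. As noted in Section 1, a hidden slab cannot prove one above order $\sqrt d$. Table 1 shows that the true rate can exceed both.

| Norm | Attainable with unlimited queries | $\sqrt d$ | Optimal with polynomial $T,M$ |
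|---|---|---|---|
| $\ell_2^d$ | $1$ | $d^{1/2}$ | $d^{1/2}$ |
| $\ell_p^d$, $1<p<2$ | $d^{2/p-1}$ | $d^{1/2}$ | $d^{1/p}$ |
| Nuclear, $n\times n$ | $n$ | $n$ | $n^{3/2}$ |
| $n$ groups of size $n$ | $n$ | $n$ | $n^{3/2}$ |

*Table 1: Values of $\epsilon\beta$ for $r=1$, ignoring constants and logarithmic factors. The second column is an upper bound.*

## 4 Conclusion

We have shown that the single parameter $\Gamma(X)$ governs black-box smoothing of Lipschitz functions in every finite-dimensional normed space and at every order. One gradient query at a Gaussian perturbation attains the rate. Adaptivity, nonlinearity and higher derivatives gain at most logarithmic factors when the number of queries and the variance are polynomial.

We have not determined the optimal powers of the logarithms. The result also concerns smoothing itself, and does not limit optimization methods that avoid constructing a smooth approximation.

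## References

Agarwal, N. and Hazan, E. (2018). Lower bounds for higher-order convex optimization. *COLT*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42.

Duchi, J. C., Bartlett, P. L., and Wainwright, M. J. (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22.

Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

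Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23. arXiv:2104.06763.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the AMS*, 40.

Naor, A. (2021). Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17.

Nikolov, A. and Tang, H. (2023). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhya A*, 79.

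Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. (2020). Randomized smoothing of all shapes and sizes. *ICML*.

## Supplemental Material

### A.1 Proof of Lemma 2.1

We first check that the minimum in (2) is attained. The constraint says that $B$ lies in the image under $A$ of the Euclidean unit ball. This is a closed condition, and it forces $A$ to be invertible. The objective is a norm on matrices, so its sublevel sets are compact.

Since $f$ is $1$-Lipschitz, $|\tilde f-f|\le s\,\mathbb E\|AG\|=\epsilon$. By Rademacher's theorem and dominated convergence, $\nabla\tilde f(x)=\mathbb E\nabla f(x+sAG)$, and $\|\nabla f\|_*\le1$ almost everywhere.

Let $u_0,\dots,u_r\in B$ and put $a_i=A^{-1}u_i$, so that $|a_i|\le1$. Differentiating the Gaussian density $r$ times gives

$$
D^{r+1}\tilde f(x)[u_0,\dots,u_r]=s^{-r}\,\mathbb E\big[\langle\nabla f(x+sAG),u_0\rangle\,\mathrm{He}_r(G)[a_1,\dots,a_r]\big],
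$$

where $\mathrm{He}_r$ is the Hermite tensor. The second moment of $\mathrm{He}_r(G)[a_1,\dots,a_r]$ is $\sum_\pi\prod_i\langle a_i,a_{\pi(i)}\rangle\le r!$, where the sum is over permutations. Cauchy–Schwarz gives $\|D^{r+1}\tilde f\|\le\sqrt{r!}\,s^{-r}$. ∎

### A.2 Proof of Lemma 2.3

Write $\Gamma=\Gamma(X)$, and choose coordinates in which $A=I$ minimizes (2). Then $|u|\le\|u\|$ and $\mathbb E\|G\|=\Gamma$. The compact set $\mathcal C=\{v\in B:|v|=1\}$ is nonempty, since otherwise a smaller multiple of $I$ would be feasible. Its points satisfy $\|v\|=1$.

Let $N(x)=\|x\|$ and $Q=\mathbb E[\nabla N(G)G^\top]$. This matrix has three properties.

* It is symmetric, being the Hessian of $x\mapsto\mathbb EN(x+G)$ at $0$.
* Its trace is $\mathbb E\langle\nabla N(G),G\rangle=\Gamma$, by homogeneity of $N$.
* It is positive definite. To see this, fix $|u|=1$ and condition on the component of $G$ orthogonal to $u$. Then $\partial_uN(G)$ is a nondecreasing, nonconstant function of $\langle u,G\rangle$, so their covariance is positive.

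We claim that $Q/\Gamma\in\operatorname{conv}\{vv^\top:v\in\mathcal C\}$. If not, a symmetric matrix strictly separates $Q/\Gamma$ from this compact convex set. Both $Q/\Gamma$ and every $vv^\top$ have trace one. After adding a multiple of $I$ to the separating matrix, we obtain a symmetric $W$ with

$$
\operatorname{tr}(WQ)<0<\min_{v\in\mathcal C}v^\top Wv .
$$

Put $A_t=I+tW$. Uniformly over $u\in B$,

$$
|A_t^{-1}u|^2=|u|^2-2t\,u^\top Wu+O(t^2).
$$

On a neighborhood of $\mathcal C$, the quantity $u^\top Wu$ is bounded below by a positive number. On the rest of $B$, the quantity $|u|$ is bounded away from $1$. Hence $A_t$ is feasible for small $t>0$. But the derivative of $\mathbb E\|A_tG\|$ at $t=0$ is $\operatorname{tr}(WQ)<0$, which contradicts minimality.

By Carathéodory's theorem, $Q/\Gamma=\mathbb E_\nu[vv^\top]=S$ for a finitely supported $\nu$ on $\mathcal C$, which we may symmetrize. The projection defining $K(X)$ maps $\nabla N(G)$ to $QG$, and $\|\nabla N\|_*\le1$. Therefore $\Gamma w=\mathbb E\|QG\|_*\le K(X)$. ∎

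### A.3 Proof of Lemma 2.4

For $v$ in the support of $\nu$, we have $w\ge\mathbb E|\langle SG,v\rangle|=\sqrt{2/\pi}\,|Sv|$. Thus $|Sv|\le2w$, and

$$
\operatorname{tr}S^2=\mathbb E_\nu\langle v,Sv\rangle\le2w,\qquad
\|S\|_{\rm op}^3\le\operatorname{tr}S^3=\mathbb E_\nu|Sv|^2\le4w^2. \tag{4}
$$

Put $m=k/8$ and $\lambda=w/\sigma$, so that $w\le\lambda\le1$. By (4) and the hypothesis $k\sqrt w\le1/20$,

$$
k\|S\|_{\rm op}\le2kw^{2/3}\le w^{1/6}\le\lambda^{1/6}. \tag{5}
$$

Let $\Delta=\Pi(z+\sigma G)-z$ and $F(G)=|\Delta|_S/\sigma$. We bound $F$ by the standard argument for least squares under a convex constraint (Chatterjee, 2014; van de Geer and Wainwright, 2017).

The optimality condition for the projection, tested at $z\in B$, gives $|\Delta|_S^2\le\sigma\langle SG,\Delta\rangle$. Since $\mathbb E\langle SG,z\rangle=0$ and $\Pi$ takes values in $B$,

$$
\mathbb E|\Delta|_S^2\le\sigma\,\mathbb E\langle SG,\Pi(z+\sigma G)\rangle\le\sigma w .
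$$

Hence $\|F\|_{L_2}\le\sqrt\lambda$. The projection is nonexpansive in $|\cdot|_S$, so $F$ is $\|S\|_{\rm op}^{1/2}$-Lipschitz in the Euclidean norm. By (F3) and (5),

$$
\|F\|_{L_{2m}}\le\sqrt\lambda+C\sqrt{2m\|S\|_{\rm op}}\le(1+C)\lambda^{1/12}.
$$

Condition on $G$. The events $|\langle v_i,\Delta\rangle|>\sigma/16$ are independent, and by Markov's inequality each has probability at most $256F^2$. The probability that at least $m$ of them occur is at most $2^k(256F^2)^m$. Since $2^k=256^m$, averaging over $G$ gives the bound $(C_1\lambda^{1/6})^m$. ∎

### A.4 Proof of Lemma 2.5

Fix $C_0\ge1$ so large that $e^8C_1C_0^{-1/6}\le e^{-8}/80$. For integers $j\ge0$ let $\sigma_j=2^jC_0w$, so that $\delta=k\sigma_0$. Draw $v_1,\dots,v_k$ independently from $\nu$, and set

$$
v=\frac1k\sum_{i=1}^kv_i,\qquad
H=\Big\{z\in B:\ \mathbb P_G\big(z+\sigma_jG\notin E_{\sigma_j}(z)\big)<\tfrac14e^{-k}\ \text{ whenever }\sigma_j\le1\Big\}.
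$$

Let $V$ be the matrix with columns $v_i$. By (4),

$$
\mathbb E\|V^\top V-I\|_F^2\le k^2\operatorname{tr}S^2\le\tfrac1{200}.
$$

So the event $\mathcal G=\{\|V^\top V-I\|_F\le1/10\}$ has probability at least $1/2$. The pair in the lemma is $(v,H)$ conditioned on $\mathcal G$. It takes finitely many values, and $\|v\|\le1$. Since $\mathcal G$ and the law of $V$ are invariant under $V\mapsto-V$, we have $\mathbb Ev=0$.

**Part (a).** Fix $z\in B$ and let $m=k/8$. Before conditioning, Markov's inequality and Lemma 2.4 give

$$
\mathbb P(z\notin H)\le\sum_{j\ge0}4e^k\big(C_1(2^jC_0)^{-1/6}\big)^m
\le40\big(e^8C_1C_0^{-1/6}\big)^m\le\tfrac12e^{-k}.
$$

Here we used $\sum_j2^{-j/6}\le10$. Conditioning on $\mathcal G$ at most doubles this probability.

**Part (b).** By exchanging $z$ and $z'$, we may assume $t>0$. For $J\subseteq\{1,\dots,k\}$ put $u_J=\sum_{i\in J}v_i$, and let $u=kv$. On $\mathcal G$,

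$$
|u_J|\le1.05\sqrt k,\qquad\langle u_J,u\rangle\ge|J|-k/10. \tag{6}
$$

Let $\tau=t/k\in[\sigma_0,1/8]$, and suppose that (b) fails. Then

$$
z'-z=\tau u+\zeta,\qquad|\zeta|\le\|\zeta\|<\tau\sqrt k/4 .
$$

Choose $\sigma=\sigma_j\in[\tau,2\tau)$, which is at most $1$. By (6), $|z'-z|\le1.3\,\sigma\sqrt k$. The Kullback–Leibler divergence between the laws of $z+\sigma G$ and $z'+\sigma G$ is therefore at most $k$.

The sets $E_\sigma(z)$ and $E_\sigma(z')$ must intersect. Otherwise, since $z,z'\in H$,

$$
\mathbb P_G\big(z+\sigma G\notin E_\sigma(z)\big)+\mathbb P_G\big(z'+\sigma G\in E_\sigma(z)\big)<\tfrac12e^{-k},
$$

which contradicts (F4).

Take $y$ in the intersection. By (3), there is a set $J$ of at least $3k/4$ indices for which both $|\langle v_i,\Pi(y)-z\rangle|$ and $|\langle v_i,\Pi(y)-z'\rangle|$ are at most $\sigma/16$. For these indices, $|\langle v_i,z'-z\rangle|\le\sigma/8\le\tau/4$. Summing gives

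$$
\langle u_J,z'-z\rangle\le\tau k/4 .
$$

On the other hand, (6) gives

$$
\langle u_J,z'-z\rangle\ge\tau\langle u_J,u\rangle-|u_J|\,|\zeta|\ge(0.65-0.2625)\,\tau k>\tau k/4 .
$$

This contradiction proves (b). ∎

### A.5 Proof of Theorem 2.6

Fix a smoother of order $r$ with parameters $(\epsilon,\beta,T,M)$, and fix its approximation $\tilde f$ for each $f$. Set

$$
k=32\lceil L\rceil,\qquad a=\frac1{17\sqrt k},\qquad c_0=\min\Big\{\frac1{400},\frac1{4C_0}\Big\}.
$$

Since $k\le64L$, it suffices to prove $\epsilon\beta^{1/r}\ge c/(k^2w)$.

**Step 1: Two reductions.** We always have $\epsilon\beta^{1/r}\ge1/4$. To see this, let $h=4\epsilon$ and $f(x)=\operatorname{dist}(\|x\|,2h\mathbb Z)$, and fix $\|u\|=1$. At the points $0,hu,2hu,\dots$, the values of $f$ alternate between $0$ and $h$. Their finite difference of order $r+1$ has absolute value $2^rh$. The same difference for $\tilde f$ has absolute value at most $\beta h^{r+1}$, and differs from that of $f$ by at most $2^{r+1}\epsilon$. Hence $\beta h^{r+1}\ge2^{r-1}h\ge h$, as claimed.

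This proves the theorem when $k^2w>c_0$. From now on we assume $k^2w\le c_0$.

For $s>0$, we can obtain a new smoother by running the given one on the function $sf(\cdot/s)$ at the point $sx$. Its parameters are $(\epsilon/s,\ s^r\beta,\ T,\ M)$, so $\epsilon\beta^{1/r}$ is unchanged. We may therefore assume $\epsilon=a/64$.

Take $(v,H)$ and $\delta$ from Lemma 2.5. Let $n=\lfloor1/(4\delta)\rfloor$ and $t_j=j\delta$ for $0\le j\le n$. Since $\delta\le1/(4k)$, we have $n\ge k\ge r$ and $1/8\le t_n\le1/4$.

**Step 2: The hard function.** Define the open sets

$$
H^+=H+\Big\{\zeta:\|\zeta\|<\frac{\delta}{16\sqrt k}\Big\},\qquad U=H^+\cup\{z:\|z\|>1\}.
$$

Lemma 2.5 implies

$$
\mathbb P(z\notin U)\le e^{-k}\quad\text{for every fixed }z\in\mathbb R^d, \tag{7}
$$

$$
\|z+tv-z'\|\ge\frac{|t|}{8\sqrt k}\quad\text{for }z,z'\in H^+\text{ and }\delta\le|t|\le1. \tag{8}
$$

Let $\phi_{x,t}(y)=a\max\{t-\|y-x\|,0\}$ be a cone centered at $x$. For any base point $x_0\in\mathbb R^d$, put $x_j=x_0+t_jv$, and prescribe

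$$
f=\phi_{x_j,t_j}\quad\text{on }x_j+U,\qquad j=0,\dots,n. \tag{9}
$$

We check that these prescriptions are consistent and $1$-Lipschitz. Let $y=x_i+z$ and $y'=x_j+z'$ with $z,z'\in U$. We must show

$$
|\phi_{x_i,t_i}(y)-\phi_{x_j,t_j}(y')|\le\|y-y'\|. \tag{10}
$$

This is clear if $i=j$. It is also clear if $\|z\|,\|z'\|\ge1/4$, since then both values are zero.

In the remaining case, put $\theta=|t_i-t_j|\in[\delta,1/4]$, and assume by symmetry that $\|z\|<1/4$. Then $z\in H^+$. If $z'\in H^+$, then (8) gives $\theta\le8\sqrt k\,\|y-y'\|$. If $\|z'\|>1$, then $\|y-y'\|\ge1/2$, so the same inequality holds. The left side of (10) is therefore at most

$$
a(\theta+\|z-z'\|)\le a(2\theta+\|y-y'\|)\le a(16\sqrt k+1)\|y-y'\|\le\|y-y'\|.
$$

Extend $f$ to $\mathbb R^d$ by (F5), and truncate it to the interval $[0,at_n]$. The result is $1$-Lipschitz and satisfies (9). Fix one such $f$ for each triple $(x_0,v,H)$.

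We now randomize the base point, so that the input point reveals almost nothing about $v$. Let $\mathcal V$ be the finite set of possible values of $v$, and let $R$ be an integer with $R\ge2ne^{k/2}$. Set

$$
x_0=\delta\sum_{u\in\mathcal V}\xi_u\,u,
$$

where the $\xi_u$ are uniform on $\{1,\dots,R\}$, independent of each other and of $(v,H)$. For each $u\in\mathcal V$ and $j\le n$, the laws of $x_0$ and $x_0-t_ju$ are within total variation distance $n/R$.

Define

$$
\Phi(t)=\mathbb E\,\tilde f(x_0+tv).
$$

This is a finite average and $\|v\|\le1$, so $\Phi^{(r)}$ is $\beta$-Lipschitz.

**Step 3: The function $\Phi$ rises.** If $0\in U$, then $f(x_n)-f(x_0)=at_n$. In all cases this difference is at least $-at_n$. By (7) and $2\epsilon=a/32\le at_n/4$,

$$
\Phi(t_n)-\Phi(0)\ge at_n(1-2e^{-k})-2\epsilon\ge at_n/2 .
$$

Hence there is $t^*\in[0,t_n]$ with

$$
\Phi'(t^*)\ge a/2. \tag{11}
$$

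**Step 4: The function $\Phi$ is nearly flat at each $t_j$.** Fix $j$. We have $\Phi'(t_j)=\mathbb E\langle\nabla\tilde f(x_j),v\rangle$, and the integrand is bounded in absolute value by $M$.

Consider a modified experiment. Draw $x$ from the law of $x_0$, independently of $(v,H)$, and use $x-t_jv$ as the base point. This changes the joint law of the base point and $(v,H)$ by at most $n/R$ in total variation. It therefore changes the expectation by at most $2Mn/R\le Me^{-k/2}$. In the modified experiment, $x_j=x$ is independent of $(v,H)$.

Run the smoother at $x$ twice with the same seed, once on $f$ and once on the cone $\phi_{x,t_j}$. Call the outputs $g$ and $g^0$. The entire run on the cone is independent of $(v,H)$. Since $\mathbb Ev=0$, this gives $\mathbb E\langle g^0,v\rangle=0$.

Condition on the run on the cone and apply (7) to each of its queries. The probability that some query lies outside $x+U$ is at most $Te^{-k}$. If all its queries lie in this open set, then by (9) and induction the two runs make the same queries and receive the same answers. In that case $g=g^0$.

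Both $f$ and the cone are $1$-Lipschitz, so both outputs have second moment at most $M^2$. By Cauchy–Schwarz,

$$
|\mathbb E\langle\nabla\tilde f(x),v\rangle|=|\mathbb E\langle g-g^0,v\rangle|\le2M\sqrt T\,e^{-k/2}.
$$

Returning to the original experiment,

$$
|\Phi'(t_j)|\le3M\sqrt T\,e^{-k/2}\le4^{-r}\,\frac a4\qquad(0\le j\le n). \tag{12}
$$

The last inequality holds because $\sqrt k\le e^{k/4}$ and $204\cdot4^r\,TM\le e^{8L}\le e^{k/4}$.

**Step 5: Interpolation.** Choose $i\le n-r$ with $t^*\in[t_i,t_{i+r}]$. Let $P$ be the polynomial of degree less than $r$ that agrees with $\Phi'$ at $t_i,\dots,t_{i+r-1}$.

For each $l\le r$, the $l$-th smallest distance from $t^*$ to these nodes is at most $l\delta$. The Lagrange formula and (12) give

$$
|P(t^*)|\le4^{-r}\,\frac a4\sum_{l=0}^{r-1}\frac{r!}{l!\,(r-1-l)!}=4^{-r}\,\frac a4\,r2^{r-1}\le\frac a4 .
$$

The derivative of order $r-1$ of $\Phi'$ is $\beta$-Lipschitz, so its divided differences of order $r$ are at most $\beta/r!$ in absolute value. The interpolation remainder therefore satisfies

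$$
|\Phi'(t^*)-P(t^*)|\le\frac\beta{r!}\prod_{l=0}^{r-1}|t^*-t_{i+l}|\le\beta\delta^r .
$$

Together with (11), this gives $\beta\delta^r\ge a/4$. Since $a/4\le1$ and $\epsilon=a/64$,

$$
\epsilon\beta^{1/r}\ge\frac{a}{64\delta}\Big(\frac a4\Big)^{1/r}\ge\frac{a^2}{256\,\delta}=\frac1{256\cdot289\,C_0\,k^2w}.
$$

This proves Theorem 2.6, and with it Theorem 2.7. ∎

### A.6 Proofs of the Corollaries

In each case the lower bound follows from Theorem 2.6 and a bound on $w$. The upper bound follows from Lemma 2.1 and a feasible matrix in (2).

**Corollary 2.8.** Use the coordinates and the symmetrized measure from (F1). Then $S=I/d$ and $\|\cdot\|_*\le|\cdot|$, so $w\le\mathbb E|G|/d\le d^{-1/2}$.

**Corollary 2.9.** Let $\nu$ be uniform on the signed coordinate vectors. The standard estimate for the $\ell_q$ norm of a Gaussian vector gives

$$
w=\frac{\mathbb E\|G\|_q}{d}\le C\sqrt{\min\{q,\log2d\}}\;d^{-1/p}.
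$$

The matrix $A=I$ is feasible, and $\mathbb E\|G\|_p\le d^{1/p}$.

**Corollary 2.10.** We use the standard bound $\mathbb E\|G\|_{\rm op}\le\sqrt{n_1}+\sqrt{n_2}$. It implies that the expected Schatten $p'$-norm of $G$ is at most $2n_1^{1/p'}\sqrt{n_2}$ for every $p'\in[1,\infty]$.

For $p\le2$, let $\nu$ be uniform on the signed matrix units. Then $S=I/(n_1n_2)$ and $w\le2/(n_1^{1/p}\sqrt{n_2})$. The matrix $A=I$ gives the upper bound.

For $p\ge2$, the lower bound is Corollary 2.8. The matrix $A=n_1^{1/2-1/p}I$ is feasible and gives $\Gamma\le2\sqrt{n_1n_2}$.

**Corollary 2.11.** Let $Z=\sum_b\sqrt{d_b}$. Let $\nu$ choose each coordinate vector of block $b$ with probability $1/(Z\sqrt{d_b})$, and give it a uniform sign. By (F3),

$$
w=\frac1Z\,\mathbb E\max_b\frac{|G_b|}{\sqrt{d_b}}\le\frac{1+\sqrt{2\log h/d_{\min}}}{Z}.
$$

The matrix $A=I$ is feasible, and $\mathbb E\|G\|\le Z$. ∎
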